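# Safe Offline Meta-Reinforcement Learning without Per-Task Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline Meta-RL is meant to let an agent leave the support of its own dataset by drawing on other tasks. We determine when this can be done safely, for an arbitrary task distribution, when each training task covers only a random part of the route to be taken. The relevant quantity is the number $R$ of nats by which a meta-model mispredicts a typical episode. If each task covers each state-action pair independently with probability $p$, then $\exp(O((R+\log(1/\epsilon))/p))$ tasks suffice to certify an adaptation rule, whatever the horizon $H$. For dependent coverage, it suffices that every $O(\sqrt{(R+\log(1/\epsilon))H})$ steps of the route are sometimes covered together. The certificate remains valid when the meta-model is wrong. This gives a method that competes simultaneously with the behavior policy, the meta-policy and single-task algorithms. A second version needs no model class and competes with every adaptation rule, with $R$ measuring the information revealed about the task. Lower bounds show that both the exponent and the square-root overlap requirement are necessary up to logarithmic factors.

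## 1 Introduction

An offline RL algorithm can vouch only for what its dataset covers. Offline Meta-RL promises more, since other tasks may have visited what the new task has not. Lin et al. (2022) observed that this can backfire: given good data, a meta-learner may lose to a single-task method such as COMBO (Yu et al., 2021). Their algorithm MerPO adapts a meta-model to each task and regularizes toward both the behavior policy and a meta-policy, aiming to outperform each.

The difficult case is the one that motivates Meta-RL: the meta-policy follows a route that no single dataset covers. Pessimism within each task then rejects the route. Pooling the datasets discards the correlations between a task's transitions. If each step is covered with probability $p$, waiting for a task that covers all $H$ steps takes $p^{-H}$ tasks. Assuming that all tasks are similar makes safety depend on a hypothesis that the logs cannot confirm. This leaves the following question.

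*When can partial logs from different tasks certify an out-of-distribution policy, if nothing is assumed about how the tasks are related?*

We answer it with MerCE (model-based offline **Me**ta-**R**L with **C**ertified **E**xtrapolation). MerCE rolls out a meta-model and gives each rollout a signed weight, computed from whichever of its steps a training task covers. There are three results.

(1) **Safe improvement.** For every task distribution, the resulting estimate is a lower confidence bound on the value of an adaptation rule. It is tight when the meta-model's log-loss regret on an episode is usually at most $R$. Under independent coverage, the number of tasks is exponential in $R/p$ and does not otherwise depend on the horizon or the number of states. Under arbitrary coverage, joint coverage of about $\sqrt{RH}$ steps is enough (Theorem 1).

(2) **Bayes-optimal adaptation.** With no meta-model and no class of candidate rules, one can compete with all adaptation rules, at all levels of dataset quality simultaneously. The regret is replaced by the information that the new dataset and the deployed episode carry about the task (Theorem 2).

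(3) **Lower bounds.** In the worst case, $\exp(\Omega(R/(p\log(1/p))))$ tasks are necessary. If only $c\sqrt{RH/\log H}$ steps are covered together, no number of tasks suffices (Theorem 3).

## 2 Related Work

**Offline single-task RL.** ARMOR (Bhardwaj et al., 2023) is safe relative to one arbitrary reference policy. Woo et al. (2024) show that several datasets may cover a policy jointly, provided they come from the same MDP. Neither addresses stitching across different MDPs.

**Offline Meta-RL and latent MDPs.** Dorfman et al. (2021) point out the identifiability problem caused by tasks whose data do not overlap. For general task distributions, Wang et al. (2025) bound the suboptimality by a generalization term plus the average within-task uncertainty along the comparator. The second term does not vanish when every task misses part of the route.

For mixtures of $K$ MDPs, Kwon et al. (2023, 2024) use joint coverage of order $2K-1$ and obtain bounds exponential in $K$. They observe one trajectory per task, which is less data than we use. Kausik et al. (2022) cluster tasks under separation and mixing assumptions. Our results allow infinitely many tasks and arbitrary outliers, and need no separation.

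**Population recovery and approximate degree.** For factors in $\{0,1\}$, Lemma 1 below reduces to lossy population recovery (Dvir et al., 2012; Moitra & Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). The use of horodisks and the three-lines argument follows Polyanskiy et al. We extend it to products of arbitrary likelihood ratios, all of which may differ from one, through a Möbius deformation of each factor.

Square-root thresholds of the kind found here are known for Boolean strings, in approximate inclusion-exclusion (Linial & Nisan, 1990) and oracle identification (Kothari, 2014). Our lower bound modifies Špalek's (2008) dual polynomial for OR and reads it as a pair of locally indistinguishable distributions, as in Bogdanov et al. (2016). For ordinary importance sampling, exponential dependence on a log-likelihood ratio is due to Chatterjee & Diaconis (2018).

## 3 Preliminaries

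A task $M$ is a finite MDP with horizon $H$ and a fixed initial state. Write $x\in\mathcal X$ for a state-action pair, $y\in\mathcal Y$ for an outcome (reward and next state), and $T_M(y|x)$ for the kernel. The state may include time. Every trajectory $\tau$ has a return $r(\tau)\in[0,1]$. Policies may depend on the history, and $J(M,\pi)$ is the expected return.

A new task comes with a dataset $\mathcal D$ of $n\ge1$ trajectories from a behavior policy $\pi_\beta$, which may depend on $M$ arbitrarily. An *adaptation rule* $A$ maps $\mathcal D$ to a policy. Examples are a fixed meta-policy $\pi_c$, COMBO, and the within-task update of MerPO. Put
$$J(A)=\mathbb E\,J(M,A(\mathcal D)),\qquad J(\pi_\beta)=\mathbb E\,J(M,\pi_\beta).$$

A *record* is a sequence $\omega=(x_t,y_t)_{t\le\bar H}$. In Section 4.3 it is one trajectory, so $\bar H=H$. In Section 4.4 it is a dataset followed by a trajectory, so $\bar H=(n+1)H$. Let $U(\omega)$ be the set of pairs it visits. Its probability is $w(\omega)T_M(\omega)$, where $T_M(\omega)=\prod_tT_M(y_t|x_t)$ and $w(\omega)$ is the product of the action probabilities.

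**Training data.** There are $N$ independent copies of a triple $(M,\mathcal D,\mu)$. The pair $(M,\mathcal D)$ has the same unknown law as for the new task. The *design* $\mu$ is a recorded distribution over subsets of $\mathcal X$, and may depend on $(M,\mathcal D)$.

Given the triple, a set $\Omega\sim\mu$ is drawn. The learner sees $\mathcal D$, $\mu$, $\Omega$, and $\bar H^2|\mathcal Y|$ fresh independent outcomes at each $x\in\Omega$. Thus $\mathcal D$ plays the role of the support set, and the outcomes on $\Omega$ that of the query set.

These outcomes may be taken from trajectories of an unknown, task-dependent logging policy that visits every pair of $\Omega$ often enough. One keeps the first outcomes at each pair and adds the probability of too few visits to the failure probability.

**Coverage.** Write $\mu[S]=\Pr_{\Omega\sim\mu}(S\subseteq\Omega)$. A set $U\subseteq\mathcal X$ is

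- *$p$-covered* if the events $\{x\in\Omega\}$, $x\in U$, are independent and have probability at least $p$;
- *$(k,C)$-covered* if $\mu[S]\ge1/C$ for every $S\subseteq U$ with $|S|\le k$.

For $k<|U|$, the second condition can hold even if no log ever contains all of $U$.

**Meta-models.** A meta-model $Q$ predicts each outcome from $\mathcal D$, the earlier transitions and the current pair. The adapted dynamics model of MerPO is an example. Let $Q(\tau|\mathcal D)$ be the product of its predictions along $\tau$. Its *regret* is
$$\rho_Q=\log\frac{T_M(\tau)}{Q(\tau|\mathcal D)}.$$
The mean of $\rho_Q$ is the expected sum of the one-step KL errors along the episode.

## 4 MerCE: Offline Meta-RL with Certified Extrapolation

### 4.1 What Can Be Guaranteed?

Three examples delimit the problem.

*Safety relative to both policies cannot hold task by task.* Let $\pi_\beta$ earn $1/2$, and let $\pi_c$ play an unlogged action whose reward is $0$ or $1$. On one of these two tasks, any rule loses at least $1/4$ to the better policy. Theorem 1 of Lin et al. (2022) asserts a positive margin over $\pi_c$ for a large regularization weight $\lambda$. Its proof treats the distance between the learnt policy and $\pi_c$ as fixed while $\lambda$ grows, and no positive margin exists when $\pi_c$ is optimal. We therefore compare values averaged over tasks.

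*Pooling is not enough.* Let a task consist of two bits, met in consecutive steps, with reward one if they agree. The uniform distributions on $\{00,11\}$ and on $\{01,10\}$ have the same pooled model, but their values are $1$ and $0$.

*Hidden task-dependent coverage must be excluded.* Suppose an action pays $1$ in two thirds of the tasks and $0$ in the rest. Let it be logged with probability $1/2$ when it pays $1$, and always when it pays $0$. Exchanging the roles of $0$ and $1$ changes its value to $1/3$ and leaves the law of the logs unchanged. This is why the design is recorded.

### 4.2 Reweighting a Rollout from a Partial Log

The likelihood ratio between a task and a meta-model is a product with one factor for each visited pair. A log reveals only some of the factors. The next lemma estimates the whole product, with essentially no upward bias for any values of the factors.

For $u=(u_x)_{x\in U}$ with $u_x\ge0$, define
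$$a(u)=\sum_x\log u_x,\qquad \Delta(u)=\sum_xd(u_x),\qquad d(v)=\log\cosh\big(\tfrac12\log v\big),$$
with $d(0)=\infty$. Let $c_1=3000$; we do not optimize constants.

**Lemma 1.** *For $L\ge1$ and $p\in(0,1]$ there is an explicit function $g$ with $|g|\le e^{c_1L/p}$ and the following property. Let $U$ be any finite set, let $u\in[0,\infty)^U$, and let $S$ contain each element of $U$ independently with probability $p$. Then*
$$(1-2e^{-L})\,\mathbf 1\{a(u)\le L,\ \Delta(u)\le L\}\prod_xu_x-e^{-L}\ \le\ \mathbb E\,g(u_S)\ \le\ \prod_xu_x+e^{-L}.$$

Fix $\epsilon,\delta\in(0,1)$ and $R\ge0$, and put
$$\eta=\epsilon/11,\qquad L=R+2+2\log(1/\eta).$$
The upper bounds hold in either of two regimes, chosen in advance.

- **Regime I.** Fix $p$. "Covered" means $p$-covered, and $B=e^{c_1L/p}$.
- **Regime II.** Suppose $L\le\bar H$ and fix $C\ge1$. Put $p=\sqrt{L/\bar H}$ and $k=\lceil(c_1+3)\sqrt{L\bar H}\,\rceil$. "Covered" means $(k,C)$-covered, and $B=Ce^{c_1\sqrt{L\bar H}}$.

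**The weight.** In a training task, split the outcomes at each $x\in\Omega$ into $\bar H$ batches of size $\bar H|\mathcal Y|$. Given a record $\omega$, let $\hat T_x(\omega)$ be the product, over its visits to $x$, of the empirical frequency of the recorded outcome. The $j$-th visit uses the $j$-th batch.

For positive reference values $q=(q_x)_{x\in U(\omega)}$, put $u_x=\hat T_x(\omega)/q_x$ and $U=U(\omega)$. If $U$ is not covered, set $G(\omega,q)=0$. Otherwise:

- In Regime I, keep each $x\in\Omega\cap U$ independently with probability $p/\mu[\{x\}]$. Set $G(\omega,q)=g(u_S)$, where $S$ is the set kept.
- In Regime II, set
$$G(\omega,q)=\sum_{S\subseteq\Omega\cap U,\ |S|\le k}\frac{p^{|S|}(1-p)^{|U\setminus S|}}{\mu[S]}\,g(u_S).$$

### 4.3 Safe Policy Improvement with a Meta-Model

Let $\mathfrak A$ be a finite class of rules and $\mathcal Q$ a finite class of meta-models. No member of $\mathcal Q$ is assumed to be correct.

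> **Algorithm 1 (MerCE).**
> 1. For each $(A,Q)\in\mathfrak A\times\mathcal Q$ and each training task $i$, roll out $A(\mathcal D_i)$ in $Q(\cdot|\mathcal D_i)$ to obtain $\tau_i$. Let $q_{i,x}$ be the product of the predictions of $Q$ at the visits to $x$.
> 2. Give $(A,Q)$ the score $\hat J(A,Q)=\frac1N\sum_ir(\tau_i)\,G_i(\tau_i,q_i)$.
> 3. Score the option "keep $\pi_\beta$" by the average return in the datasets $\mathcal D_i$.
> 4. Return the option $\hat A$ with the highest score.

For a trajectory $\tau$ of $A(\mathcal D)$ in the true task, define
$$b(A,Q)=\Pr\big(U(\tau)\text{ is not covered, or }\rho_Q>R\big).$$
The probability includes the draw of $(M,\mathcal D,\mu)$.

**Theorem 1.** *Let the task distribution be arbitrary and let $N\ge2(B/\eta)^2\log(4|\mathfrak A||\mathcal Q|/\delta)$. With probability at least $1-\delta$, both of the following hold.*

*(a) For all $A\in\mathfrak A$ and $Q\in\mathcal Q$,*
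$$J(A)-b(A,Q)-\epsilon\ \le\ \hat J(A,Q)\ \le\ J(A)+\epsilon.$$

*(b) The returned option satisfies*
$$J(\hat A)\ \ge\ \max\Big\{J(\pi_\beta),\ \max_{A,Q}\big[J(A)-b(A,Q)\big]\Big\}-\epsilon.$$

If $\pi_\beta$ cannot be run at deployment, omit step 3 and the term $J(\pi_\beta)$.

**Remark 1.** Suppose a task's outcome probabilities are within a factor $1\pm\gamma$ of those of $Q$. Then $\mathbb E\,e^{\rho_Q}\le(1+\gamma^2)^H$, so $\rho_Q\le H\gamma^2+\log(1/\epsilon)$ with probability at least $1-\epsilon$. The exponent in Regime I is thus governed by the squared distance to the meta-model, even when tasks differ at every pair. Tasks that violate the closeness condition cost only their probability.

**Remark 2.** Applying part (a) also to the return $1-r$ gives an upper bound on $J(A)$. The resulting intervals have width at most $2b(A,Q)+4\epsilon$, and they hold simultaneously with probability $1-2\delta$ for every task distribution. One can therefore make COMBO the default and replace it only by a rule whose interval lies above COMBO's. On the same event, this procedure is never worse than COMBO on average.

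**Practical implementation.** Each score needs one synthetic rollout per task. In Regime I, its weight is a three-dimensional integral of a product of at most $H$ explicit factors (Appendix A).

### 4.4 Bayes-Optimal Adaptation for a New Offline Task

We now remove both $\mathfrak A$ and $\mathcal Q$. Assume that the procedure collecting $\mathcal D$ has action probabilities that do not depend on $M$.

This includes task-dependent Markov behavior policies, such as experts. Regard "follow $\pi_\beta$" as one more action, whose outcome also shows the action taken and whose pairs are logged like any others. The dataset is then collected by always choosing this action. If the action is unavailable at deployment, exclude it for both the learner and its comparators.

A record is now $\omega=(\mathcal D,\tau)$. Let $\bar T(\omega)=\mathbb E\,T_M(\omega)$, and define
$$\iota=\log\frac{T_M(\omega)}{\bar T(\omega)},\qquad b(A)=\Pr\big(U(\omega)\text{ is not covered, or }\iota>R\big).$$
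Here $(M,\mu)$ is drawn as in training, and $\omega$ is then generated afresh in $M$ using the rule $A$. The mean of $\iota$ is the mutual information between the task and the record.

Let $\mathcal G=\{e^{-j/\bar H}:j=0,\dots,\lceil\bar H\log(|\mathcal Y|^{\bar H}/\eta)\rceil\}$. MerCE chooses reference values separately for each record:
$$T^-(\omega)=\max_{q\in\mathcal G^{U(\omega)}}\Big(\prod_xq_x\Big)\Big(\frac1N\sum_iG_i(\omega,q)-3\eta\Big)_+ .$$
On a new dataset it returns
$$\hat A(\mathcal D)\in\arg\max_\pi\sum_\tau w_\pi(\tau)\,r(\tau)\,T^-(\mathcal D,\tau).$$

**Theorem 2.** *Let the task distribution be arbitrary and let*
$$N\ge2(B/\eta)^2\big[\bar H\log(|\mathcal X||\mathcal Y||\mathcal G|)+\log(2/\delta)\big].$$
*With probability at least $1-\delta$, for every collection procedure, every adaptation rule $A$ and every set $E$ of datasets,*
$$\mathbb E\big[\mathbf 1\{\mathcal D\in E\}\,J(M,\hat A(\mathcal D))\big]\ \ge\ \mathbb E\big[\mathbf 1\{\mathcal D\in E\}\,J(M,A(\mathcal D))\big]-b(A)-\epsilon.$$

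**Remark 3.** The comparator may be the Bayes-optimal rule, any meta-policy, any single-task algorithm, or the behavior policy when it is deployable. The set $E$ may be the high-quality datasets, on which Lin et al. observed negative transfer.

**Remark 4.** Since $\Pr(\iota<-t)\le e^{-t}$, mutual information $I$ gives $\Pr(\iota>R)\le(I+1)/R$. So $R=(I+1)/\epsilon$ always makes this probability at most $\epsilon$. Much less is often enough. If $K$ tasks carry mass $1-\epsilon$, then $\iota\le\log(K/\epsilon)$ with probability at least $1-2\epsilon$, because $\iota\le\log(1/\Pr(M))$. The learner need not know these tasks, and the remaining mass is unrestricted.

## 5 Lower Bounds

Both costs arise already when the learner only has to choose between the behavior policy and one meta-policy.

**Theorem 3.** *Let $j\ge1$ and $\kappa\ge2$ be integers, and put $H=j\kappa^2+2$ and $R=600j\log\kappa$. There are two distributions over deterministic MDPs with two actions and $O(H)$ states, together with a common behavior policy, a Markov meta-policy $\pi_c$ and a Markov meta-model $Q$, with the following properties.*

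*Under either distribution, when $\pi_c$ is deployed, $\Pr(\rho_Q>R)\le1/10$ and $\Pr(\iota>R)\le1/10$. Yet in each of the cases below, every learner falls at least $1/4$ short of $\max\{J(\pi_\beta),J(\pi_c)\}$ with probability at least $1/4$ under one of the two distributions:*

*(a) each pair is covered independently with probability $p\le1/(11\kappa)$, and $N\le2^{j\kappa-1}$;*

*(b) $\Omega$ is a uniformly random set of $j\kappa$ pairs, and $N$ is arbitrary.*

For $p\le1/22$, take $\kappa=\lfloor1/(11p)\rfloor$ in (a). The guarantee of Theorem 1 with $\epsilon=\delta=1/8$ then requires
$$\log N=\Omega\Big(\frac{R}{p\log(1/p)}\Big),$$
against the upper bound $O(R/p)$.

In (b), every set is $(j\kappa,C)$-covered for some finite $C$, and $j\kappa=\Omega(\sqrt{RH/\log H})$. The upper bound needs overlap of order $O(\sqrt{RH})$.

## 6 Conclusion

Partial logs from unrelated tasks can safely be used to evaluate a policy that none of them covers. The cost is set by how predictable an episode is, and both the exponent in the number of tasks and the required overlap are determined up to logarithmic factors.

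The results need a recorded coverage design and polynomially many outcomes at each covered pair. The constants are large, and the rule in Theorem 2 is not computationally efficient. Reducing the data per pair and closing the logarithmic gaps remain open.

## Appendix A. Proof of Lemma 1

We first estimate products of complex numbers lying in a horodisk. We then write a truncated likelihood ratio as a mixture of such products.

**Step 1: products in a horodisk.** Let $c=1/288$ and
$$\mathbb D=\{h\in\mathbb C:\ 1-|h|^2\ge2c|1-h|^2\}.$$
Take $h_x\in\mathbb D$ for $x\in U$. Factors equal to $1$ are omitted from the products below. For the others, put $s_x=1/(1-h_x)$, so that
$$\operatorname{Re}s_x=\frac12+\frac{1-|h_x|^2}{2|1-h_x|^2}\ge\frac12+c.$$
Define
$$\Psi(\zeta)=\prod_{x\in U}\Big(1-\frac1{s_x+\zeta}\Big),\qquad \hat\Psi(\zeta)=\prod_{x\in S}\Big(1-\frac1{p(s_x+\zeta)}\Big).$$
Then $\Psi(0)=\prod_xh_x$, and $\mathbb E\hat\Psi(\zeta)=\Psi(\zeta)$ by independence.

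We have $|1-1/s|\le1$ whenever $\operatorname{Re}s\ge1/2$. Hence $\Psi$ is analytic with $|\Psi|\le1$ on $\operatorname{Re}\zeta\ge-c$, and $|\hat\Psi|\le1$ on the line $\operatorname{Re}\zeta=1/p$.

Put $\lambda=10L/c$ and
$$\chi(\zeta)=\frac{2c\,e^{\lambda\zeta}}{\zeta(\zeta+2c)},\qquad \Gamma(h_S)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=1/p}\hat\Psi(\zeta)\chi(\zeta)\,d\zeta,$$
with the line oriented upward. On this line $|\zeta(\zeta+2c)|\ge1+(\operatorname{Im}\zeta)^2$, so $|\Gamma|\le e^{\lambda/p}$.

In the strip $-c\le\operatorname{Re}\zeta\le1/p$, the function $\Psi\chi$ decays quadratically. Its only possible pole is at $0$, with residue $\Psi(0)$. Moving the contour to $\operatorname{Re}\zeta=-c$ gives
$$\Big|\mathbb E\,\Gamma(h_S)-\prod_xh_x\Big|\le\frac{e^{-\lambda c}}{2\pi}\int_{\mathbb R}\frac{2c\,dy}{c^2+y^2}=e^{-10L}.\tag{1}$$

**Step 2: admissible factors.** For $\theta\in[-3,3]$ and $|\xi|=1/2$, define
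$$h_{\theta,\xi}(v)=\exp\big(\mathrm i\theta\log v-(1-\xi)d(v)\big)\quad(v>0),\qquad h_{\theta,\xi}(0)=0.$$
These numbers lie in $\mathbb D$. This is clear for $v=0$. For $v>0$, write $\ell=\log v$. Since $\operatorname{Re}(1-\xi)\ge1/2$ and $\cosh(\ell/2)\ge1+\ell^2/8$,
$$1-|h|^2\ge1-e^{-d(v)}\ge\frac{\ell^2}{8+\ell^2}\ge\frac{\min(1,\ell^2)}9.$$
The exponent defining $h$ has nonpositive real part, and $d(v)\le|\ell|/2$. Therefore
$$|1-h|\le\min\big(2,\ 3|\ell|+\tfrac34|\ell|\big)\le4\min(1,|\ell|).$$
Together these give $1-|h|^2\ge|1-h|^2/144$, as required.

**Step 3: the truncated ratio.** Let $X$ be normal with mean $3L$ and variance $2L$, and let $k_0=\lceil3L\rceil$. Define
$$F(a)=e^a\Pr(X\ge a),\qquad W(\Delta)=\Pr(\mathrm{Poisson}(\Delta)\le k_0).$$
Put $\Phi(u)=F(a(u))W(\Delta(u))$, with $\Phi(u)=0$ if some $u_x=0$. Then $0\le\Phi(u)\le\prod_xu_x$.

If $a\le L$, then $\Pr(X<a)\le e^{-L}$. If $\Delta\le L$, then $1-W(\Delta)\le e^{(e-1)L-3L}\le e^{-L}$. When both hold, $\Phi(u)\ge(1-2e^{-L})\prod_xu_x$. It therefore suffices to estimate $\Phi(u)$ with bias at most $e^{-L}$.

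The Fourier transform of $F$ is
$$\int F(a)e^{-\mathrm i\theta a}\,da=\frac{\mathbb E\,e^{(1-\mathrm i\theta)X}}{1-\mathrm i\theta}=\frac{\exp\big(3L(1-\mathrm i\theta)+L(1-\mathrm i\theta)^2\big)}{1-\mathrm i\theta}.$$
Its modulus is at most $e^{4L-L\theta^2}$. By Fourier inversion, $F(a)$ is within $e^{-5L}$, uniformly in $a$, of the integral of $e^{\mathrm i\theta a}$ against a complex measure on $[-3,3]$ of total variation at most $e^{4L}$.

By Cauchy's formula,
$$W(\Delta)=\frac1{2\pi\mathrm i}\oint_{|\xi|=1/2}\frac{e^{-(1-\xi)\Delta}}{\xi^{k_0+1}(1-\xi)}\,d\xi.$$
This integrates $e^{-(1-\xi)\Delta}$ against a measure of total variation at most $2^{k_0+1}\le e^{4L}$.

Let $\mathfrak m$ be the product of the two measures. Then $\|\mathfrak m\|\le e^{8L}$, and since $0\le W\le1$,
$$\Big|\Phi(u)-\int\prod_xh_{\theta,\xi}(u_x)\,d\mathfrak m\Big|\le e^{-5L}.\tag{2}$$
If some $u_x=0$, both terms vanish.

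Finally, define
$$g(u_S)=\operatorname{Re}\int\Gamma\big((h_{\theta,\xi}(u_x))_{x\in S}\big)\,d\mathfrak m.$$
Then $|g|\le e^{8L+2880L/p}\le e^{c_1L/p}$. By (1) and (2),
$$|\mathbb E\,g(u_S)-\Phi(u)|\le e^{-2L}+e^{-5L}\le e^{-L}.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

For the analysis, draw batches at every pair, including those outside $\Omega$, independently of $\Omega$ given $(M,\mathcal D,\mu)$. They define an *empirical task*, which answers the $j$-th visit to $x$ from the empirical distribution of the $j$-th batch. Put $\hat T(\omega)=\prod_x\hat T_x(\omega)$ and $q(\omega)=\prod_xq_x$.

The steps of a record use distinct batches. So, conditionally on $(M,\mathcal D,\mu)$,
$$\mathbb E\,\hat T(\omega)=T_M(\omega),\qquad \mathbb E\,\hat T(\omega)^2\le T_M(\omega)\prod_t\Big(T_M(y_t|x_t)+\frac1{\bar H|\mathcal Y|}\Big).\tag{3}$$

### B.1 Mean of the weight

**Lemma 2.** *We have $|G|\le B$. Conditionally on $(M,\mathcal D,\mu,\hat T)$,*
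$$(1-2\eta)\frac{\hat T(\omega)}{q(\omega)}\mathbf 1\{U(\omega)\text{ covered},\ a(u)\le L,\ \Delta(u)\le L\}-2\eta\ \le\ \mathbb E\,G(\omega,q)\ \le\ \frac{\hat T(\omega)}{q(\omega)}+2\eta.$$

*Proof.* If $U(\omega)$ is not covered, then $G=0$ and the claim is immediate. Otherwise, note that $e^{-L}\le\eta$.

In Regime I, the kept set contains each element of $U(\omega)$ independently with probability $p$, so Lemma 1 applies.

In Regime II, $|G|\le Ce^{c_1L/p}=B$ and $\mathbb E\,G=\mathbb E[g(u_S)\mathbf 1\{|S|\le k\}]$, with $S$ as in Lemma 1. Since $L/p=p\bar H=\sqrt{L\bar H}$, dropping the indicator changes the mean by at most
$$e^{c_1L/p}\Pr(|S|>k)\le e^{c_1L/p+(e-1)p\bar H-k}\le e^{-\sqrt{L\bar H}}\le\eta.$$
Lemma 1 again gives the claim. $\blacksquare$

### B.2 Small regret controls all the factors

Lemma 2 requires a bound on $\Delta$, whereas the theorem assumes only a bound on the total log-likelihood ratio. The next lemma connects the two.

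**Lemma 3.** *Generate $\omega$ by running a policy in the empirical task. Let $q_x$ be the product of the predictions of a sequential model $Q$ at the visits to $x$. Neither the policy nor $Q$ may depend on the batches. Outside an event of probability $2\eta$, the inequality $\log(T_M(\omega)/q(\omega))\le R$ implies $a(u)\le L-1$ and $\Delta(u)\le L-1$.*

*Proof.* By (3), summing over the steps from last to first,
$$\mathbb E\,\frac{\hat T(\omega)}{T_M(\omega)}\le\sum_\omega w(\omega)\prod_t\Big(T_M(y_t|x_t)+\frac1{\bar H|\mathcal Y|}\Big)=\Big(1+\frac1{\bar H}\Big)^{\bar H}\le e.$$

Next let $V=\prod_x\frac12(1+q_x/\hat T_x(\omega))$. Set $q_x=\hat T_x(\omega)=1$ at unvisited pairs. Given the batches,
$$\mathbb E\,V\le2^{-|\mathcal X|}\sum_{S\subseteq\mathcal X}\ \sum_\omega w(\omega)\prod_{x\in S}q_x\prod_{x\notin S}\hat T_x(\omega)=1.$$
Indeed, each inner sum is the total probability of the process that uses $Q$ on $S$ and the empirical task elsewhere.

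By Markov's inequality, $\hat T(\omega)/T_M(\omega)\le e/\eta$ and $V\le1/\eta$ outside an event of probability $2\eta$. The hypothesis then gives
$$a(u)\le R+1+\log(1/\eta)\le L-1.$$
The identity $\cosh(\ell/2)=e^{\ell/2}(1+e^{-\ell})/2$ gives
$$\Delta(u)=\tfrac12a(u)+\log V\le L-1.\qquad\blacksquare$$

### B.3 Safe improvement

Fix $(A,Q)$ and let $Z=r(\tau_i)G_i(\tau_i,q_i)$ be one summand of its score. The rollout has probability $w(\tau)q(\tau)$, so the upper bound in Lemma 2 and (3) give
$$\mathbb E\,Z\le J(A)+2\eta.$$

Call a trajectory *good* if its set of pairs is covered, $a\le L-1$ and $\Delta\le L-1$. The lower bound in Lemma 2 gives
$$\mathbb E\,Z\ge(1-2\eta)\,\mathbb E[r(\tau)\mathbf 1\{\text{good}\}]-2\eta,$$
where $\tau$ on the right is generated by $A(\mathcal D)$ in the empirical task.

By (3), $(M,\mathcal D,\mu,\tau)$ then has the same law as under deployment in $M$. By Lemma 3, $\Pr(\text{not good})\le b(A,Q)+2\eta$. Hence
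$$\mathbb E\,Z\ge J(A)-b(A,Q)-6\eta.$$

Since $|Z|\le B$, Hoeffding's inequality puts all $|\mathfrak A||\mathcal Q|+1$ scores within $\eta$ of their means with probability at least $1-\delta$. The behavior score has mean $J(\pi_\beta)$. On this event,
$$J(A)-b(A,Q)-7\eta\le\hat J(A,Q)\le J(A)+3\eta,$$
which proves (a). The value of the selected option is at least its score minus $3\eta$, and its score is at least every other score. This proves (b), with total loss $10\eta\le\epsilon$. $\blacksquare$

## Appendix C. Proof of Theorem 2

There are at most $(|\mathcal X||\mathcal Y||\mathcal G|)^{\bar H}$ pairs $(\omega,q)$. By Hoeffding's inequality, with probability at least $1-\delta$ every average $\frac1N\sum_iG_i(\omega,q)$ is within $\eta$ of its mean. We work on this event, which does not involve $A$, $E$ or the collection procedure.

**Pessimism.** Lemma 2 and (3) give $\mathbb E\,G(\omega,q)\le\bar T(\omega)/q(\omega)+2\eta$. Therefore
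$$0\le T^-(\omega)\le\bar T(\omega)\quad\text{for all }\omega.\tag{4}$$

**Tightness.** Let $Q^*$ be the posterior predictive model, whose prediction at step $t$ is $\bar T(\omega_{\le t})/\bar T(\omega_{<t})$. Define it arbitrarily after prefixes with $\bar T=0$. Its reference values $q^*$ satisfy $q^*(\omega)=\bar T(\omega)$ and $\bar T(\omega)\le q^*_x\le1$. Define "good" as in Appendix B.3, relative to $q^*$.

Suppose $\bar T(\omega)\ge\eta|\mathcal Y|^{-\bar H}$. Round each $q^*_x$ down to a point $q_x\in\mathcal G$. Each $\log u_x$ changes by at most $1/\bar H$, and $d$ is $\frac12$-Lipschitz in $\log u_x$. So a good record has $a\le L$ and $\Delta\le L$ relative to $q$. Since $q(\omega)\le\bar T(\omega)$, Lemma 2 yields
$$T^-(\omega)\ge(1-2\eta)\,\mathbb E[\hat T(\omega)\mathbf 1\{\text{good}\}]-6\eta\,\bar T(\omega).\tag{5}$$

Under any rule $A$, the remaining records have total probability at most $\eta$. This is because $\sum_\omega w_A(\omega)|\mathcal Y|^{-\bar H}=1$, the total probability of the process with uniform outcomes.

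**Comparison.** Let $r_E(\omega)=\mathbf 1\{\mathcal D\in E\}\,r(\tau)$. By (4), and then by the optimality of $\hat A(\mathcal D)$ for each dataset,
$$\sum_\omega w_{\hat A}\,r_E\,\bar T\ \ge\ \sum_\omega w_{\hat A}\,r_E\,T^-\ \ge\ \sum_\omega w_A\,r_E\,T^-.$$
By (3) and Lemma 3, a record generated with $A$ in the empirical task fails to be good with probability at most $b(A)+2\eta$. Summing (5), the right side is therefore at least
$$\sum_\omega w_A\,r_E\,\bar T-\big(b(A)+2\eta\big)-\eta-2\eta-6\eta.$$
As $11\eta=\epsilon$, this is the claim. $\blacksquare$

## Appendix D. Proof of Theorem 3

**A signed measure on one block.** Let
$$\mathcal W=\{2,3\}\cup\{0,1,4,9,\dots,\kappa^2\},\qquad \alpha_v=\prod_{v'\in\mathcal W\setminus\{v\}}\frac1{v'-v}\quad(v\in\mathcal W).$$
Up to a common sign, these are divided-difference coefficients on $\kappa+3$ nodes. Hence $\sum_v\alpha_vf(v)=0$ for every polynomial $f$ of degree at most $\kappa+1$. Consecutive nodes have opposite parity, so $\alpha_v$ has sign $(-1)^v$.

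Define a signed measure $\sigma$ on $\{0,1\}^{\kappa^2}$ by spreading mass $\alpha_v/\sum_{v'}|\alpha_{v'}|$ uniformly over the strings of weight $v$. Then $|\sigma|$ is a probability measure.

The probability that a uniform string of weight $v$ shows a given pattern on $t$ coordinates is a polynomial in $v$ of degree at most $t$. So every marginal of $\sigma$ on at most $\kappa+1$ coordinates is zero, including its total mass.

Direct computation gives $|\alpha_0|=1/(6\,\kappa!^2)$ and, for $3\le i\le\kappa$,
$$|\alpha_{i^2}|=\frac2{(\kappa-i)!\,(\kappa+i)!\,(i^2-2)(i^2-3)}\le\frac{24}{i^4}\,|\alpha_0|.$$
The mean weight under $|\sigma|$ is therefore at most $4+24\sum_{i\ge3}i^{-2}<14$.

**The tasks.** A task is a string $z$ consisting of $j$ blocks. Put
$$\nu_\pm=|\sigma|^{\otimes j}\pm\sigma^{\otimes j}.$$
These are probability measures, supported on strings of even and odd weight respectively. Each has mean weight at most $28j$.

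At the initial state, the action *stop* earns $1/2$ and leads to an absorbing state with no further reward. The action *go* leads to the state $(1,0)$. For $t\le j\kappa^2$, *go* moves from $(t,s)$ to $(t+1,s\oplus z_t)$. At $(j\kappa^2+1,s)$ it earns $\mathbf 1\{s=0\}$. Stopping inside the chain earns nothing.

The policy $\pi_\beta$ always stops and $\pi_c$ always goes. Thus $J(\pi_\beta)=1/2$, while $J(\pi_c)$ equals $1$ under $\nu_+$ and $0$ under $\nu_-$. The datasets $\mathcal D$ carry no information.

Let $Q$ flip the second coordinate of the state with probability $\kappa^{-2}$ at each of the $j\kappa^2$ steps, and be exact elsewhere. Under $\pi_c$,
$$0\le\rho_Q\le2|z|\log\kappa+2j,\qquad \mathbb E\,\rho_Q\le60j\log\kappa.$$
Also, $\iota=-\log\nu_\pm(z)$ is nonnegative, and $\mathbb E\,\iota\le\mathbb E\,\rho_Q$ by Gibbs' inequality. Markov's inequality gives both tail bounds.

**Indistinguishability.** A log reveals $z_t$ exactly when it covers one of the two *go* pairs at position $t$, and it reveals nothing else about $z$. Note that $\nu_+-\nu_-=2\sigma^{\otimes j}$.

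In case (b), some block has at most $\kappa$ revealed bits. The corresponding marginal of $\sigma^{\otimes j}$ vanishes, so the logs have the same law under $\nu_+$ and $\nu_-$.

In case (a), the bits are revealed independently, each with probability at most $2p$. The total variation distance between the two laws of one log is at most the probability that every block has at least $\kappa$ revealed bits. This probability is at most
$$\Big[\binom{\kappa^2}{\kappa}(2p)^\kappa\Big]^j\le(2e\kappa p)^{j\kappa}\le2^{-j\kappa}.$$

In both cases, the two laws of all the training data are within total variation distance $1/2$.

Let $\phi$ be the probability that the learnt policy chooses *go* at the initial state. Its shortfall is at least $(1-\phi)/2$ under $\nu_+$ and at least $\phi/2$ under $\nu_-$. Since
$$\Pr\nolimits_+(\phi\le1/2)+\Pr\nolimits_-(\phi>1/2)\ge1/2,$$
under one of the two distributions the shortfall is at least $1/4$ with probability at least $1/4$. $\blacksquare$
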